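\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathbf{Wass}_1}
\newcommand{\Wb}{\overline{\mathbf{Wass}}_1}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Rb}{\overline{\mathcal{R}}_n}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{Minimax Exponents for Physics-Informed Wasserstein Uncertainty Quantification from One-Point Interior Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study which differential equations reduce the amount of data that a physics-informed generative model needs. Each of $n$ independent realizations of a random field $u:\Omega\subset\R^d\to\R^r$, $d\ge2$, is observed at one uniform point $x$ of an interior cube, and the law of $(x,u(x))$ is estimated in Wasserstein-1 distance. Put $\alpha(q)=\min\{(q+2)/(4q+2r),1/r\}$. For real-analytic first-order evolution systems and solutions with uniform bounds on derivatives of every order, we find the minimax exponent on small domains. It is $\alpha(d-1)$ if the equation is scalar or transports all components with one velocity. For every other such system it is $\alpha(d)$ near generic points, which is also the exponent with no equation at all. Analytic equations of higher order in Kovalevskaya form give no gain either. For the Burgers equation in one space dimension, the exponent is $2/5$ with viscosity and $1/2$ for uniformly smooth inviscid solutions. Shocks remove this gain: over bounded entropy solutions the minimax risk is of exact order $n^{-2/5}$. The lower bounds hold for all estimators. The upper bounds use estimators designed for the proofs, not trained networks.
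\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RPK} add the residual of a partial differential equation (PDE) to a data-fitting loss. One expects the equation to shrink the model class and so to save data. For regression this has been made precise. Doum\`eche \cite{Dou} shows, for classes of elliptic and hyperbolic equations with constant coefficients, that exact physics changes the minimax rate from that of dimension $d$ to that of dimension $d-1$, up to logarithms. We ask the same question when the solution is random and its distribution is the object to be learned. The answer turns out to be different.

\subsection{Uncertainty Quantification}

Yang and Perdikaris \cite{YP} combined PINNs with adversarial training. Gao and Ng \cite{GN} introduced the Wasserstein version, WGAN-PINNs, in which a generator $g(x,Z)$ is penalized for its PDE residual while the law of $(x,g(x,Z))$ is fitted to $n$ observed pairs $(x,u(x))$. Their Theorem 2 bounds the generalization error, with a sampling term $n^{-1/(2(d+r))}$ when $d+r\ge3$. This term comes from the rate $n^{-1/(d+r)}$ of the empirical measure and makes no use of the equation. Their experiments, on the other hand, lead them to suggest that the PDE term helps by narrowing the function space.

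The main model of \cite{GN} uses boundary data, and Section 3.3.3 there proposes a version with interior data. We work with interior data, since one-point laws on the boundary need not determine those inside. For example, if $\xi$ is a random sign, the solutions $u=\xi$ and $u=\xi x$ of $u''=0$ have the same law at each endpoint of $[-1,1]$ and different laws at $0$.

The closest minimax results that we know involve no equation. If the conditional law is only assumed Lipschitz in $x$, the optimal exponent for the integrated Wasserstein loss is $1/(d+\max\{r,2\})$; see Park, Moon and Kim \cite{PMK} and the earlier work \cite{DMP}. Faster rates are known for smooth densities \cite{NB,TY}. Our fields are smooth in $x$, but their laws need not have densities. Affine fields form the random coefficient regression model, in which estimation of the density of the coefficients has been studied \cite{HM,GG}.

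First-order equations are also known to be special in the theory of probability density equations. For a scalar first-order PDE, the joint law of the solution and its gradient obeys a closed equation \cite{VK}. The gradient is not observed in our model, and for a fully nonlinear PDE the law of $u(x)$ alone obeys no such equation in general.

\subsection{The Contribution}

We determine how far the sampling term can be improved by using the equation. For fields with uniform bounds on all derivatives, the answer is expressed by
\begin{equation}\label{alpha}
\alpha(q)=\min\Big\{\frac{q+2}{4q+2r},\ \frac1r\Big\}.
\end{equation}
Roughly speaking, $q$ is the number of directions in which the gradient of a scalar combination $\eta\cdot u$ can vary at a point once the value of $u$ there is fixed. Theorem \ref{lower} gives the lower bound with exponent $\alpha(q)$ for any class that contains a nondegenerate family with $q$ such directions. Theorem \ref{upper} gives matching upper bounds. Its main ingredient is a sampling inequality for the one-point laws of solutions of a nonlinear first-order equation (Lemma \ref{sampling}).

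Our main result, Theorem \ref{main}, is the resulting local classification of real-analytic equations in Kovalevskaya form. For $r\le3$, near generic points, the equation improves the exponent if and only if it is a scalar first-order equation or a transport system with a single velocity. For $r\ge4$ none of these equations improves it. Theorem \ref{shock} shows that the gain can be lost when solutions have shocks. For the heat and Burgers equations, where $d=2$ and $r=1$, the exponents are as follows. The exponent of the sampling term in \cite{GN} is $1/6$ in each case.

\begin{center}
\begin{tabular}{lc}
\toprule
Class of fields & Minimax exponent\\
\midrule
uniformly smooth fields, no equation & $2/5$\\
bounded solutions of the heat or viscous Burgers equation & $2/5$\\
uniformly smooth solutions of the inviscid Burgers equation & $1/2$\\
bounded entropy solutions of the inviscid Burgers equation & $2/5$\\
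\bottomrule
\end{tabular}
\end{center}

Section \ref{model} sets up the model. Section \ref{rates} proves the bounds and the classification. Section \ref{examples} applies them to the PDEs tested in \cite{GN}, and Section \ref{conclusion} concludes. The proof for entropy solutions is in the appendix.

\subsection{Some Limitations}

The upper bounds are statistical statements. We do not show that a network trained by gradient descent attains them. Outside Theorem \ref{shock}, the upper and lower bounds differ by a factor $n^{o(1)}$. The classification is local, because it uses the Cauchy--Kovalevskaya theorem to produce solutions; the results in the table need no smallness of the domain. Finally, boundary and initial values are treated as unknown throughout.

\subsection{Notations}

The Jacobian matrix of $u$ is $\nabla u\in\R^{r\times d}$. When one coordinate plays the role of time we write $x=(x',t)$, and $\nabla'$ acts on $x'$. The Schwartz space is $\mathcal S$, and $p(f)=\int f\,dp$. The entropy of a set at radius $\varepsilon$ is the logarithm of the least number of $\varepsilon$-balls that cover it. The positive constants $c,C$ may depend on the dimensions, the domain, the class of fields and any fixed exponents, but not on $n$ or on the scale $h$. The sample size $n$ exceeds a threshold with the same dependence.

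\section{The Generative Model with Interior Data}\label{model}

\subsection{Generators and Observations}

Let $d\ge2$ and $r\ge1$. Let $\Omega\subset\R^d$ be bounded and open, and let $Q\subset\Omega$ be a closed cube. Let $\U$ be a nonempty set of functions $\Omega\to\R^r$, usually solutions of a PDE. A \emph{generator for $\U$} is a jointly measurable map $g:\Omega\times[0,1]\to\R^r$ that belongs to $\U$ for each fixed value of its second argument. Let $X$ and $Z$ be independent and uniform on $Q$ and $[0,1]$. We write $p_g$ for the law of $(X,g(X,Z))$ and $p_g^x$ for the law of $g(x,Z)$.

The data are $n$ independent draws from $p_g$, with $g$ unknown. Their empirical measure is $P_n$. The loss in \cite{GN} uses the Wasserstein-1 distance $\W$ between joint laws. The average error of the pointwise laws is a larger quantity:
\[
\Wb(g,g')=\frac1{|Q|}\int_Q\W(p_g^x,p_{g'}^x)\,dx\ \ge\ \W(p_g,p_{g'}).
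\]

\subsection{The Minimax Exponent}

Define
\[
\Rn(\U)=\inf_{\hat p}\sup_g\E\,\W(\hat p,p_g),\qquad
\Rb(\U)=\inf_{\hat g}\sup_g\E\,\Wb(\hat g,g).
\]
Here $g$ ranges over generators for $\U$. The estimator $\hat p$ may be any probability measure computed from the data and independent randomness, whereas $\hat g$ must be a generator for $\U$. Thus $\Rn\le\Rb$. A lower bound on $\Rn$ applies to WGAN-PINNs with any architecture, any penalty weight, and any number of latent samples and collocation points.

We call $\U\subset C^\infty(\Omega;\R^r)$ \emph{uniformly smooth} if $\sup_{u\in\U}\sup_K|\partial^\beta u|<\infty$ for every compact $K\subset\Omega$ and every multi-index $\beta$.

\begin{definition}\label{exponent}
An equation has exponent $\alpha$ on $(\Omega,Q)$ if $\Rb(\U)\le n^{-\alpha+o(1)}$ for every uniformly smooth set $\U$ of its solutions, and $\Rn(\U)\ge n^{-\alpha-o(1)}$ for some such set. It has exponent $\alpha$ near $x_0$ if this holds whenever $\Omega$ is a sufficiently small neighborhood of $x_0$ and $Q$ is centered at $x_0$.
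\end{definition}

\section{Generalization and Minimax Rates}\label{rates}

We use two assumptions. The first supplies enough solutions for the lower bound. The second describes the equations from which the upper bound can profit.

\begin{assumption}[Family of rank $q$]\label{family}
There is a map $u(x;a,b)$, jointly smooth for $x\in\Omega$ and $(a,b)$ near some $(a_0,b_0)\in\R^r\times\R^q$, with $u(\cdot;a,b)\in\U$. For some interior point $x_0$ of $Q$ and some $\eta_0\in\R^r\setminus\{0\}$:
\begin{enumerate}
\item[(i)] $u(x_0;a,b)=a$;
\item[(ii)] $\partial_au(x;a_0,b_0)$ is invertible for every $x\in Q$;
\item[(iii)] the map $b\mapsto\nabla u(x_0;a_0,b)^T\eta_0\in\R^d$ has rank $q$ at $b_0$.
\end{enumerate}
\end{assumption}

\begin{remark}
With no equation, the affine functions $a+(b\cdot(x-x_0))e_1$ form a family of rank $d$. Freezing $b$ in any family gives one of rank $0$.
\end{remark}

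\begin{assumption}[First-order constraint]\label{first}
One of the following holds.
\begin{enumerate}
\item[(a)] We have $r=1$ and $1\le q\le d-1$. Every $u\in\U$ solves $F(x,u,\nabla u)=0$, where $F:\Omega\times\R\times\R^d\to\R^{d-q}$ is smooth. The derivative of $F$ in its last argument has rank $d-q$ on the closure of $\{(x,u(x),\nabla u(x)):x\in Q,\ u\in\U\}$.
\item[(b)] We have $q=d-1$. Every $u\in\U$ solves
\begin{equation}\label{transport}
\partial_tu+(V(x,u)\cdot\nabla')u=G(x,u),
\end{equation}
where $V$ and $G$ are smooth with values in $\R^{d-1}$ and $\R^r$.
\end{enumerate}
\end{assumption}

\begin{remark}
Case (a) includes every equation $\partial_tu=H(x,u,\nabla'u)$ with $H$ smooth and $u$ scalar. No convexity is needed.
\end{remark}

We also need two standard tools, Fano's inequality \cite{Tsy} and the entropy bound of Kolmogorov and Tikhomirov \cite{KT}, in the following forms.

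\begin{prop}\label{fano}
Let $N\ge100$, and let $\Theta$ contain at least half of $\{\pm1\}^N$. Let $p_0$ and $p_\theta$, $\theta\in\Theta$, be probability densities with $n\int(p_\theta-p_0)^2/p_0\le N/64$. Suppose $\W(p_\theta,p_{\theta'})\ge\delta$ whenever $\theta,\theta'\in\Theta$ differ in at least $N/4$ coordinates. Then every estimator based on $n$ samples has $\max_\theta\E_\theta\W(\hat p,p_\theta)\ge\delta/4$.
\end{prop}

\begin{proof}
A Hamming ball of radius $N/4$ contains at most $e^{-N/8}2^N$ points. Hence $\Theta$ has at least $e^{N/8}/2$ points at mutual distance at least $N/4$. The $\chi^2$ divergence dominates the Kullback--Leibler divergence. By Fano's inequality, any test among these points has average error probability at least $1-(N/64+\log2)/(N/8-\log2)\ge1/2$.
\end{proof}

\begin{prop}\label{smooth}
Let $1/n\le h\le1$. Consider the functions on $\R^k$ that satisfy $|\partial^\beta f(z)|\le C_{\beta,m}h^{-|\beta|}(1+|z|)^{-m}$ for all $\beta,m$, with given constants $C_{\beta,m}$. For any fixed $M,\gamma>0$, their entropy at radius $n^{-M}$ in $L^1$, $L^2$ or $L^\infty$ is at most $Cn^\gamma h^{-k}$.
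\end{prop}

\begin{proof}
Put $\delta=\gamma/(3k)$. Replace $f$ by zero outside a centered cube of side $n^\delta$, and divide this cube into cubes of side about $hn^{-\delta}$. On each, use a Taylor polynomial of large fixed degree with coefficients rounded to $O(\log n)$ bits. The error can be made smaller than any fixed power of $1/n$, and the number of bits is $O(n^{2k\delta}h^{-k}\log n)$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{lower}
If $\U$ satisfies Assumption \ref{family} with $0\le q\le d$, then
\[
\Rn(\U)\ge c\,n^{-\alpha(q)}/\log n .
\]
\end{theorem}

\begin{proof}
It suffices to obtain the exponent $(q+2)/(4q+2r)$, because freezing $b$ then gives the exponent $1/r$ as well. By translation, assume $a_0=0$ and $b_0=0$. Put $h=n^{-1/(2q+r)}$ and $\ell=\log(1/h)$.

\emph{Step 1: almost orthogonal oscillations.} By (ii) and compactness, there is $\delta>0$ such that $a\mapsto u(x;a,b)$ is a diffeomorphism of $\{|a|<\delta\}$ onto its image for all $x\in Q$ and $|b|<\delta$, with Jacobian determinant bounded away from zero. Write $z=(x,y)$, and let $a=A(z,b)$ be the solution of $u(x;a,b)=y$. For $\omega=(\eta,b)\in\R^r\times\R^q$ set $\Phi(z,\omega)=\eta\cdot A(z,b)$. At $z_0=(x_0,0)$, condition (i) gives
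\[
\nabla_z\Phi(z_0,\omega)=\big(-\nabla u(x_0;0,b)^T\eta,\ \eta\big).
\]
By (iii), this map of $\omega$ has injective differential at $(\eta_0,0)$. So there are a ball $B$ about $z_0$, contained in $Q\times\R^r$, and small balls $O_1\not\ni0$ about $\eta_0$ and $O_2$ about $0$, such that
\begin{equation}\label{phase}
|\nabla_z\Phi(z,\omega)-\nabla_z\Phi(z,\omega')|\ge c|\omega-\omega'|,\qquad
|\nabla_z\Phi(z,\omega)+\nabla_z\Phi(z,\omega')|\ge c
\end{equation}
for $z\in B$ and $\omega,\omega'\in O_1\times O_2$.

Choose a smooth probability density $w$ with compact support in $\{|a|<\delta\}$ and $w(0)>0$, whose Fourier transform vanishes on $K_0\Z^r\setminus\{0\}$ for some $K_0>0$. The convolution of a small bump with the uniform density on a centered cube of side $2\pi/K_0$ will do. Let $K$ be an integer multiple of $K_0$, fixed below. Put
\[
I_1=O_1\cap Kh\Z^r,\qquad I_2=O_2\cap Kh\Z^q,\qquad I=I_1\times I_2 .
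\]
Their sizes are $N_1\asymp h^{-r}$, $N_2\asymp h^{-q}$ and $N=N_1N_2$. On $Q\times\R^r$ define
\[
J_b(z)=|Q|^{-1}w(A(z,b))\,|\det\partial_yA(z,b)|,\qquad e_\omega(z)=J_b(z)\cos(\Phi(z,\omega)/h),
\]
with value zero where $A$ is undefined. The $J_b$ are uniformly bounded and have a common bounded support.

Fix $0\le\chi\in C_c^\infty(B)$ with $\chi(z_0)=1$, and let $\Gamma_{\omega\omega'}=\int\chi e_\omega e_{\omega'}$. Expand the product of cosines and integrate by parts, using \eqref{phase}. The phases $(\Phi(\cdot,\omega)-\Phi(\cdot,\omega'))/|\omega-\omega'|$ have uniformly bounded derivatives, so for every $m$,
\[
\Gamma_{\omega\omega}\ge c,\qquad |\Gamma_{\omega\omega'}|\le C_m(h/|\omega-\omega'|)^m\quad(\omega\ne\omega').
\]
These constants do not depend on $K$. For $m>q+r$, the off-diagonal entries of each row have absolute sum at most $CK^{-m}$. We fix $K$ so large that
\begin{equation}\label{gram}
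(\Gamma_{\omega\omega'})_{\omega,\omega'\in I}\ \ge\ c\,\mathrm{Id}.
\end{equation}

\emph{Step 2: random solutions.} Let $\kappa=c_0(N_1\ell)^{-1/2}$ with $c_0$ small. Given $\theta\in\{\pm1\}^I$, draw $b$ uniformly from $I_2$, and then draw $a$ with density
\begin{equation}\label{dens}
w(a)\Big(1+\kappa\sum_{\eta\in I_1}\theta_{(\eta,b)}\cos(\eta\cdot a/h)\Big).
\end{equation}
This function integrates to one by the choice of $w$. Whenever it is nonnegative for all $b$, the field $u(\cdot;a,b)$ is given by a generator for $\U$, and an observation has density
\[
p_\theta=p_0+\frac\kappa{N_2}\sum_{\omega\in I}\theta_\omega e_\omega,\qquad p_0=\frac1{N_2}\sum_{b\in I_2}J_b .
\]
Use this formula to define $p_\theta$ for every $\theta$, and put $\sigma^2=\kappa^2N/N_2^2\asymp h^q/\ell$. Let $\Theta$ consist of those $\theta$ for which \eqref{dens} is nonnegative for all $b\in I_2$ and
\begin{equation}\label{good}
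\int\frac{(p_\theta-p_0)^2}{p_0}\le C_1\sigma^2,\qquad
\|\nabla(\chi(p_\theta-p_0))\|_\infty\le C_1\frac{\sigma\sqrt\ell}{h}.
\end{equation}

We claim that $\Theta$ contains at least half of all sign vectors if $c_0$ is small and $C_1$ is large. Let $\theta$ be uniformly random. Since $\sum_\omega e_\omega^2\le CN_1\sum_bJ_b=CNp_0$, the integral in \eqref{good} has mean at most $C\sigma^2$. By Markov's inequality the first condition fails with probability at most $1/4$. At a fixed point, Hoeffding's inequality shows that the perturbation in the bracket of \eqref{dens} exceeds $1/2$ in absolute value with probability at most $2h^{1/(8c_0^2)}$. Since $|\nabla(\chi e_\omega)|\le C/h$, it also shows that the gradient in \eqref{good} exceeds half its bound with probability at most $Ch^{cC_1^2}$. Take a union bound over $b$ and over grids of mesh $h^{q+r+2}$. Termwise bounds on one further derivative extend both estimates from the grids to all points. This proves the claim.

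\emph{Step 3: separation.} Let $\theta,\theta'\in\Theta$ differ in at least $N/4$ coordinates, and take $f=\chi(p_\theta-p_{\theta'})$. By \eqref{gram}, $\int f(p_\theta-p_{\theta'})\ge c\sigma^2$. By \eqref{good}, the Lipschitz constant of $f$ is at most $2C_1\sigma\sqrt\ell/h$. Hence
\[
\W(p_\theta,p_{\theta'})\ge c\,h\sigma/\sqrt\ell\ge c\,h^{1+q/2}/\ell .
\]
Finally $n\sigma^2\le Ch^{-(q+r)}/\ell=o(N)$, so Proposition \ref{fano} applies.
\end{proof}

\subsection{Upper Bound}

We decompose the laws by frequency in the value variable $y$. Let $\varphi\in\mathcal S(\R^r)$ have a real radial Fourier transform equal to $1$ on $|\eta|\le1$ and to $0$ on $|\eta|\ge2$. Define $\psi$ by $\hat\psi(\eta)=\hat\varphi(\eta)-\hat\varphi(2\eta)$, so that $\hat\psi$ is supported in $\mathcal A=\{1/2\le|\eta|\le2\}$. Put $k_1=\varphi$, and $k_h=h^{-r}\psi(\cdot/h)$ for $h=\frac12,\frac14,\dots$. For a generator $g$ let
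\[
\rho_g^h(x,y)=\E\,k_h(y-g(x,Z)).
\]
Let $\mathcal H_h(\varepsilon)$ be the entropy at radius $\varepsilon$ of the set of all $\rho_g^h$ in $L^1(Q\times\R^r)$, where $Q$ carries the uniform probability measure. We give two bounds on it. The first is Maurey's sampling argument \cite{Pis}.

\begin{lemma}\label{maurey}
If $\U$ is uniformly smooth, $\gamma>0$ and $1/n\le h,\varepsilon\le1$, then $\mathcal H_h(\varepsilon)\le Cn^\gamma h^{-r}\varepsilon^{-2}$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_N$ be independent copies of $g(\cdot,Z)$. By the Cauchy--Schwarz inequality with weight $(1+|y|)^{r+1}$,
\[
\E\Big\|\frac1N\sum_{i}k_h(y-u_i(x))-\rho_g^h\Big\|_1
\le C\Big(\frac1N\sup_{x\in Q}\int\E\,k_h(y-g(x,Z))^2(1+|y|)^{r+1}dy\Big)^{1/2}.
\]
The right side is at most $C(Nh^r)^{-1/2}$. So some realization has error at most $\varepsilon/2$ when $N=\lceil Ch^{-r}\varepsilon^{-2}\rceil$. Since $\|\nabla k_h\|_1\le C/h$, replacing each $u_i$ by a point of a $ch\varepsilon$-net of $\U$ in $L^\infty(Q)$ costs at most another $\varepsilon/2$. By Proposition \ref{smooth} at scale $1$, applied after a cutoff, this net can have logarithmic size at most $Cn^\gamma$.
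\end{proof}

The second bound uses the equation. The function $\rho_g^h$ oscillates at scale $h$, so about $1/h$ time slices would normally be needed to determine it. The next lemma shows that under a first-order equation the number of slices can be chosen independently of $h$. The idea behind Step 2 of the proof is the iterated regularity of Lagrangian distributions \cite[Section 25.1]{Hor}; we prove the version that we need.

\begin{lemma}[Sampling inequality]\label{sampling}
Write $x=(x',t)\in\R^{j-1}\times\R$ with $j\ge2$. Let $\chi\in C_c^\infty(\R^j)$. Let $\lambda(x,y,\xi,\eta)$ be real, smooth and compactly supported, where $\xi\in\R^{j-1}$ and $y,\eta\in\R^r$. Consider functions $u:\R^j\to\R^r$ with $\|\partial^\beta u\|_\infty\le C_\beta$ for all $\beta$ that satisfy
\begin{equation}\label{char}
\eta\cdot\partial_tu(x)=\lambda\big(x,u(x),-\nabla'u(x)^T\eta,\eta\big)\qquad(x\in\supp\chi,\ \eta\in\mathcal A).
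\end{equation}
For $0<h\le1$ put $w_u(x,y)=\chi(x)\psi((y-u(x))/h)$. Let $w$ be a signed mixture of such functions $w_u$, with total weight at most $2$ in absolute value. Then for all $m\ge1$ and $0<\tau\le1$,
\begin{equation}\label{samp}
\sup_{t\in\R}\|w(t)\|_2\le C_m\Big(\max_{t\in\tau\Z}\|w(t)\|_2+\tau^m\Big),
\end{equation}
where $w(t)$ is the slice at time $t$ and the norm is in $(x',y)$. The constant depends on $m$, $\psi$, the dimensions, the $C_\beta$, and bounds on the supports and derivatives of $\chi$ and $\lambda$. It does not depend on $h$ or $\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: a linear operator that does not depend on $u$.} Write $z=(x',y)$ and $\zeta=(\xi,\eta)$, and regard $\lambda$ as a function of $(t,z,\zeta)$. Define $\check\lambda$ by $\lambda(t,z,\zeta)=\int\check\lambda(t,z,v)e^{-i\zeta\cdot v}dv$. The function $\check\lambda$ and all its derivatives decay rapidly in $v=(v',v'')\in\R^{j-1}\times\R^r$, uniformly in $(t,z)$. Let
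\[
(T_tf)(z)=\int\check\lambda(t,z-hv/2,v)\,f(z-hv)\,dv,\qquad \mathcal P=-ih\partial_t+T_t .
\]
Thus $T_t$ is the Weyl quantization of $\lambda$. By Schur's test it is bounded on $L^2$ and depends smoothly on $t$ in operator norm. It is self-adjoint because $\lambda$ is real.

\emph{Step 2: each application of $\mathcal P$ gains a factor $h$.} Fix $u$. For $B\in\mathcal S(\R^j\times\R^r)$ put $B^\sharp(x,y)=B(x,(y-u(x))/h)$. Substituting $y=u(x)+hs$ gives $\mathcal PB^\sharp=(S_hB)^\sharp$, where
\begin{align*}
S_hB(x,s)={}&-ih\,\partial_tB(x,s)+i\,\partial_tu(x)\cdot\nabla_sB(x,s)\\
&+\int\check\lambda\big(t,\,x'-\tfrac h2v',\,u(x)+hs-\tfrac h2v'',\,v\big)\\
&\qquad\times B\Big(x'-hv',\,t,\ s-v''+\int_0^1\nabla'u(x'-\theta hv',t)\,v'\,d\theta\Big)dv .
\end{align*}
This formula also makes sense at $h=0$. The argument of $B$ differs from $(x,s)$ by $O(|v|)$. Differentiation in $x$, $s$ or $h$ produces only derivatives of $B$ and $\check\lambda$ and factors of polynomial growth in $(s,v)$. The rapid decay of $\check\lambda$ and $B$ absorbs these factors. Therefore $S_h$ is a smooth family of continuous operators on $\mathcal S$ for $h\in[0,1]$, and each $\partial_h^kS_h$ obeys seminorm bounds that are uniform in $h$ and $u$.

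Let $\mathcal S_0$ be the set of $B\in\mathcal S$ whose Fourier transform in $s$ is supported in $\supp\chi\times\mathcal A$. At $h=0$, each $\partial_h^kS_h$ is a differential operator with coefficients depending on $x$, plus finitely many terms
\[
B\mapsto s^{\beta'}\int C(x,v)\,(\partial^\beta B)\big(x,\,s-v''+\nabla'u(x)v'\big)\,dv .
\]
Differentiation, translation in $s$, and multiplication by polynomials in $s$ or by functions of $x$ do not enlarge the support of the partial Fourier transform. So all these operators preserve $\mathcal S_0$. Moreover, $S_0$ multiplies the partial Fourier transform by
\[
-\eta\cdot\partial_tu(x)+\lambda\big(x,u(x),-\nabla'u(x)^T\eta,\eta\big).
\]
By \eqref{char}, $S_0$ vanishes on $\mathcal S_0$.

Take $B=\chi(x)\psi(s)\in\mathcal S_0$, so that $B^\sharp=w_u$. For $k<m$, the Leibniz rule writes $\partial_h^k(S_h^mB)$ at $h=0$ as a sum of products of $m$ operators applied to $B$. In each product at least one factor is the undifferentiated $S_0$, and it acts on an element of $\mathcal S_0$. Hence every product vanishes. Taylor's formula gives $S_h^mB=O(h^m)$ in every Schwartz seminorm, and so
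\begin{equation}\label{iter}
\sup_t\|(\mathcal P^mw_u)(t)\|_2\le C_mh^m .
\end{equation}
Since $\mathcal P$ is linear and independent of $u$, the same bound holds for $w$, with twice the constant.

\emph{Step 3: interpolation.} Let $U(t)$ solve $ihU'(t)=T_tU(t)$ with $U(0)=\mathrm{Id}$. These operators are unitary. Put $\tilde w(t)=U(t)^{-1}w(t)$. Then $(-ih\partial_t)^m\tilde w=U^{-1}\mathcal P^mw$, so \eqref{iter} gives $\|\partial_t^m\tilde w(t)\|_2\le C_m$. Lagrange interpolation at the $m$ points of $\tau\Z$ nearest to $t$ yields \eqref{samp} for $\tilde w$. Since $\|\tilde w(t)\|_2=\|w(t)\|_2$, the lemma follows.
\end{proof}

\begin{lemma}\label{dimension}
Let $\U$ be uniformly smooth. Suppose that $q=d$, or that Assumption \ref{first} holds with the given $q$. Then $\mathcal H_h(1/n)\le Cn^\gamma h^{-(q+r)}$ for every $\gamma>0$ and $1/n\le h\le1$.
\end{lemma}

\begin{proof}
If $q=d$ or $h=1$, apply Proposition \ref{smooth} to $h^r\rho_g^h$ multiplied by a cutoff in $x$. The factor $h^{-r}\le n^r$ is absorbed by the choice of $M$. Now let $q<d$ and $h<1$. Multiplying the members of $\U$ by a fixed cutoff equal to one near $Q$, we may regard them as functions on $\R^d$ with bounded derivatives.

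We first put the equations in solved form. In case (a), apply the implicit function theorem on the compact set in Assumption \ref{first}. It is covered by finitely many open sets in each of which, after a permutation of coordinates, $F=0$ implies
\begin{equation}\label{solved}
\partial_ju=H_j(x,u,\partial_1u,\dots,\partial_qu),\qquad j=q+1,\dots,d.
\end{equation}
After shrinking these sets we may take the $H_j$ smooth and globally defined. Choose a finite smooth partition of unity on $Q$ with small supports. By the Lebesgue number lemma and the uniform $C^2$ bound, for each member $\chi$ and each $u\in\U$, the points $(x,u(x),\nabla u(x))$ with $x\in\supp\chi$ all lie in one of the open sets. Split the values of $Z$ according to the first set that works for $g(\cdot,Z)$. On $Q\times\R^r$ this writes $h^r\rho_g^h$ as a sum of boundedly many functions
\begin{equation}\label{piece}
w(x,y)=\E\big[\mathbf 1_E(Z)\,\chi(x)\,\psi((y-g(x,Z))/h)\big],
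\end{equation}
where for $Z\in E$ the field solves one fixed system \eqref{solved} on $\supp\chi$. In case (b), one cutoff $\chi$ and $E=[0,1]$ suffice.

Fix $\chi$ and the system. For $q\le j\le d$, freeze $x_{j+1},\dots,x_d$ in \eqref{piece}. We claim that for all $M,\gamma>0$, the resulting class has entropy at most $Cn^\gamma h^{-(q+r)}$ at radius $n^{-M}$ in $L^2(\R^{j+r})$, uniformly in the frozen variables. For $j=q$ this is Proposition \ref{smooth}.

For $j>q$ take $t=x_j$. Condition \eqref{char} holds with
\[
\lambda=\eta\,H_j(x,y,-\xi_1/\eta,\dots,-\xi_q/\eta)\quad\text{or}\quad\lambda=\eta\cdot G(x,y)+\xi\cdot V(x,y)
\]
in cases (a) and (b), respectively. In both cases we multiply by a cutoff that is supported away from $\eta=0$ and equals one on the bounded set of arguments occurring in \eqref{char}. Put $\tau=n^{-\gamma/2}$. Only $O(1/\tau)$ slices with $t\in\tau\Z$ are nonzero. By induction, each has a net of radius $n^{-M-1}$ and logarithmic size at most $Cn^{\gamma/2}h^{-(q+r)}$. Suppose two functions are assigned the same net point on every one of these slices. By Lemma \ref{sampling}, with $m\gamma/2\ge M+1$, they differ by at most $Cn^{-M-1}\le n^{-M}$ in $L^2(\R^{j+r})$. Counting the possible assignments proves the claim.

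Take $j=d$. The part of \eqref{piece} with $|y|>n$ is smaller in $L^1$ than any power of $1/n$. On $|y|\le n$, passing from $L^2$ to $L^1$ costs a factor $Cn^{r/2}$. This factor and $h^{-r}$ are absorbed by taking $M$ large. Adding the entropies of the boundedly many pieces completes the proof.
\end{proof}

We now build discriminators from the nets, following the minimum distance method of Yatracos \cite{Yat}.

\begin{theorem}\label{upper}
Let $\U$ be uniformly smooth. Suppose that $q=d$, or that Assumption \ref{first} holds with the given $q$. Then for every $\gamma>0$,
\[
\Rb(\U)\le C\,n^{-\alpha(q)+\gamma}.
\]
\end{theorem}

\begin{proof}
All sums below are over dyadic $h\in[n^{-1/r},1]$, and $h_0$ is the smallest such $h$. We first show that
\begin{equation}\label{LP}
\Wb(g,g')\le Cn^{-1/r}+C\sum_hh\,\|\rho_g^h-\rho_{g'}^h\|_1 .
\end{equation}
The fields are uniformly bounded on $Q$, so it suffices to test against $1$-Lipschitz functions $f$ on $\R^r$ with $|f|\le C$. We have $\sum_hk_h=h_0^{-r}\varphi(\cdot/h_0)$, and so $\|f-\sum_hk_h*f\|_\infty\le Ch_0$. For $h<1$, write $k_h=k_h*\tilde k_h$, where $\tilde k_h$ is the $L^1$-normalized dilate of a fixed even Schwartz function with integral zero. Then $\|\tilde k_h*f\|_\infty\le Ch$. For $h=1$ use $|f|\le C$. Pairing with $p_g^x-p_{g'}^x$, taking the supremum over $f$, and averaging in $x$ gives \eqref{LP}.

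For each $h$ take a minimal $\varepsilon_h$-net of the functions $\rho_g^h$. Let $\mathcal F_h$ consist of the functions
\[
f(x,y)=\int\operatorname{sign}(\rho-\rho')(x,y')\,k_h(y'-y)\,dy'
\]
with $\rho,\rho'$ in the net. These functions are bounded by $C$, and $p_g(f)=\int\operatorname{sign}(\rho-\rho')\,\rho_g^h$. Choosing $\rho,\rho'$ nearest to $\rho_g^h,\rho_{g'}^h$ shows that
\begin{equation}\label{yat}
\|\rho_g^h-\rho_{g'}^h\|_1\le4\varepsilon_h+\max_{f\in\mathcal F_h}|p_g(f)-p_{g'}(f)| .
\end{equation}
Define the adversarial loss
\[
D(p,p')=\sum_hh\max_{f\in\mathcal F_h}|p(f)-p'(f)|,
\]
and let $\hat g$ minimize $D(p_{\hat g},P_n)$ over generators for $\U$, to within $1/n$. Since $D$ involves finitely many bounded functions, $\hat g$ can be selected measurably from a finite list. If $g$ is the true generator, then $D(p_{\hat g},p_g)\le2D(P_n,p_g)+1/n$. By \eqref{LP}, \eqref{yat} and Hoeffding's maximal inequality,
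\[
\E\,\Wb(\hat g,g)\le Cn^{-1/r}+C\sum_hh\Big(\varepsilon_h+\sqrt{\frac{1+\mathcal H_h(\varepsilon_h)}n}\Big).
\]
We may use Lemma \ref{maurey} with $\varepsilon_h=(nh^r)^{-1/4}$, or Lemma \ref{dimension} with $\varepsilon_h=1/n$. With the better choice, the summand is at most
\[
Cn^{\gamma/2}\min\big\{h(nh^r)^{-1/4},\ h(nh^{q+r})^{-1/2}\big\}.
\]
If $r\le4$, the first entry is nondecreasing in $h$. The second is nonincreasing because $q+r\ge2$. They meet at $h=n^{-1/(2q+r)}$, where both equal $n^{-(q+2)/(4q+2r)}$. If $r>4$, the first entry is at most $n^{-1/r}$ for all $h\ge n^{-1/r}$. There are $O(\log n)$ scales, so the theorem follows.
\end{proof}

\begin{remark}
Theorems \ref{lower} and \ref{upper}, with the affine family, show that the exponent is $\alpha(d)$ when no equation is imposed. This is the benchmark for what follows. The function $\alpha(q)$ is strictly decreasing in $q$ for $r\le3$, and equals $1/r$ for $r\ge4$.
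\end{remark}

\subsection{Classification of Equations}

\begin{theorem}\label{main}
Let $d\ge2$ and $u:\Omega\to\R^r$. In each equation below, let $H$ be real-analytic on the whole space of its arguments. Exponents are meant in the sense of Definition \ref{exponent}.
\begin{enumerate}
\item[(i)] If $r=1$, or if the system has the form \eqref{transport}, then $\partial_tu=H(x,u,\nabla'u)$ has exponent $\alpha(d-1)$ near every point.
\item[(ii)] Every other system $\partial_tu=H(x,u,\nabla'u)$ has exponent $\alpha(d)$ near every point of an open dense subset of $\R^d$.
\item[(iii)] For $k\ge2$, the system $\partial_t^ku=H\big(x,(\partial^\beta u)_{|\beta|\le k,\ \beta_d<k}\big)$ has exponent $\alpha(d)$ near every point.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{upper}. In (i) we use Assumption \ref{first}(a) with $F=\partial_tu-H$, or Assumption \ref{first}(b).

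For the lower bounds we construct families and apply Theorem \ref{lower}. By the Cauchy--Kovalevskaya theorem \cite[Section 4.6]{Eva}, each of these equations with analytic Cauchy data on $t=t_0$ has an analytic solution near $x_0=(x_0',t_0)$. Treating the parameters $(a,b)$ as additional variables makes the solution jointly analytic. Restricting them to a compact neighborhood then gives a uniformly smooth set. Part (ii) of Assumption \ref{family} follows from its part (i) by continuity when $\Omega$ is small.

For (i), the data $a+(b\cdot(x'-x_0'))e_1$, with $b\in\R^{d-1}$, give a family of rank $d-1$. For (iii), use the Cauchy data of the affine function $a+(b\cdot(x-x_0))e_1$, with $b\in\R^d$. Since $k\ge2$, the solution has the same value and gradient at $x_0$ as that function, so the rank is $d$.

For (ii), we have $r\ge2$. For $P\in\R^{r\times(d-1)}$ consider the map
\begin{equation}\label{conormal}
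P\mapsto\big(P^T\eta,\ \eta\cdot H(x,y,P)\big)\in\R^d .
\end{equation}
Suppose that its differential has rank less than $d$ for all $(x,y,P,\eta)$. For $\eta\ne0$ the map $P\mapsto P^T\eta$ is onto $\R^{d-1}$, so the differential of $\eta\cdot H$ must vanish on its kernel. Let $A_j$ be the $r\times r$ Jacobian of $H$ with respect to column $j$ of $P$. Then $\eta\cdot A_je=0$ whenever $e\perp\eta$. Thus every nonzero vector is an eigenvector of $A_j$, and $A_j=-V_j(x,y,P)\,\mathrm{Id}$ for a scalar $V_j$. It follows that the component $H_i$ depends on $P$ only through row $i$. Now
\[
-V_j=\partial H_1/\partial P_{1j}=\partial H_2/\partial P_{2j},
\]
so $V_j$ depends only on row $1$ and also only on row $2$. Hence $V$ is independent of $P$, and $H=G(x,y)-PV(x,y)$. This is the excluded form \eqref{transport}.

Therefore \eqref{conormal} has rank $d$ somewhere. By analyticity it has rank $d$ on an open dense set of $(x,y,P,\eta)$. The projection of this set to $x$ is open and dense. Given $(x_0,a_0,P_0,\eta_0)$ in the set, choose an affine map $b\mapsto P(b)$ on $\R^d$, with $P(0)=P_0$, along which the rank is still $d$. The solution with data $a+P(b)(x'-x_0')$ satisfies
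\[
\nabla u(x_0;a_0,b)^T\eta_0=\big(P(b)^T\eta_0,\ \eta_0\cdot H(x_0,a_0,P(b))\big),
\]
so it is a family of rank $d$.
\end{proof}

\begin{remark}
Being of first order is not enough for a system. For $d=r=2$, the shallow water equations in height and velocity have local exponent $1/3$, the same as with no equation. A system of the form \eqref{transport} has local exponent $3/8$.
\end{remark}

\subsection{Discussion}

Solutions of nonlinear first-order equations often develop shocks, so it is natural to ask whether the gain in Theorem \ref{main}(i) survives them. For the Burgers equation it does not. In the next theorem $x$ is the single space variable.

\begin{theorem}\label{shock}
Let $Q=[0,1]\times[1,2]$. Let $\mathcal E$ be the set of entropy solutions of $u_t+(u^2/2)_x=0$ on $\R\times(0,\infty)$ with initial data bounded by $2$ in absolute value, restricted to a neighborhood of $Q$. Then
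\[
c\,n^{-2/5}\le\Rn(\mathcal E)\le C\,n^{-2/5}.
\]
\end{theorem}

The proof is in Appendix \ref{app}. The lower bound needs only one stationary shock in each realization. The theorem concerns the joint distance $\W$; we make no claim about $\Rb(\mathcal E)$ beyond the lower bound that it implies.

\section{Examples}\label{examples}

We return to the three PDEs tested in \cite{GN}. Here $d=2$ and $r=1$, the set $\Omega$ is any bounded open set, and the origin is placed at the center of $Q$. In the first two examples the coordinates are $(x,t)$ and $\nu>0$ is fixed.

\subsection{Heat Equation}

Let $\U$ consist of the smooth solutions of $u_t=\nu u_{xx}$ with $|u|\le1$ in $\Omega$. It is uniformly smooth by interior estimates \cite[Section 2.3]{Eva}. For small parameters it contains
\[
u=a+b_1x+b_2(x^2+2\nu t),
\]
which is a family of rank $2$. Hence, for every $\gamma>0$,
\begin{equation}\label{twofifths}
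c\,n^{-2/5}/\log n\le\Rn(\U)\le\Rb(\U)\le Cn^{-2/5+\gamma}.
\end{equation}

\subsection{Burgers Equation}

The smooth solutions of $u_t+uu_x=\nu u_{xx}$ with $|u|\le1$ form a uniformly smooth set, by interior $L^p$ and Schauder estimates \cite{Lie}. The function
\[
\phi=1-\frac1{2\nu}\Big(ax+\frac{b_1}2(x^2+2\nu t)+\frac{b_2}3(x^3+6\nu xt)\Big)
\]
solves the heat equation and is positive on $\Omega$ for small parameters. The Cole--Hopf transformation gives the solutions
\[
u=-2\nu\phi_x/\phi=\big(a+b_1x+b_2(x^2+2\nu t)\big)/\phi .
\]
They satisfy $u(0,0)=a$ and agree with the heat family to first order in $(a,b)$, so they have rank $2$. Thus \eqref{twofifths} holds again.

For the inviscid equation, Assumption \ref{first} holds with $q=1$, and $u=(a+bx)/(1+bt)$ is a family of rank $1$. Its exponent over uniformly smooth solutions is therefore $\alpha(1)=1/2$.

\subsection{The Allen--Cahn Example}

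As printed in \cite[Section 4.4]{GN}, the last test equation is $c|\nabla u|^2+u(u^2-1)=f$, which is of first order. Assumption \ref{first}(a) holds for any uniformly smooth set of solutions with $|\nabla u|$ bounded away from zero on $Q$. For such a set, $\Rb\le n^{-1/2+o(1)}$. This does not cover cubes that contain critical points of the solutions.

\section{Conclusion}\label{conclusion}

We have found the best exponents with which a physics-informed generator can learn one-point laws from interior data. For uniformly smooth solutions of analytic equations in Kovalevskaya form, near generic points and with at most three unknowns, only scalar first-order equations and single-velocity transport systems improve on smoothness alone. The heat and viscous Burgers equations make bounded solutions smooth, and give no further gain in the exponent. For the inviscid Burgers equation, shocks bring the exponent back from $1/2$ to $2/5$.

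Three questions remain open here: the exact form of the $n^{o(1)}$ factors, the rates for viscosity solutions of Hamilton--Jacobi equations, and whether a WGAN-PINN that can be trained efficiently attains these exponents.

\appendix
\section{Proof of Theorem \ref{shock}}\label{app}

\subsection*{Lower bound}

Put $h=n^{-1/5}$. Choose $N\asymp h^{-3}$ disjoint cubes $z_j+h(0,1)^3$ inside $[\frac14,\frac34]\times[1,2]\times[1,2]$, and a nonzero $B\in C_c^\infty((0,1)^3)$. For $\theta\in\{\pm1\}^N$ and a small constant $\varepsilon$, define functions of $z=(x,t,y)\in\R^2\times[1,2]$ by
\[
f_\theta(z)=\varepsilon h^3\sum_j\theta_jB\Big(\frac{z-z_j}h\Big),\qquad
\Psi=y-1+D_+D_-f_\theta,\qquad D_\pm=\partial_x\pm y^{-1}\partial_t .
\]
The operators $D_+$ and $D_-$ commute. We have $\Psi=0$ at $y=1$, $\Psi=1$ at $y=2$, and $|\partial_y\Psi-1|+|\partial_t\Psi|\le C\varepsilon$.

For $b,x\in\R$ and $t\ge0$, consider the function
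\[
y\mapsto\Psi\big(b,\ t+|x-b|/y,\ y\big),\qquad y\in[1,2].
\]
Its derivative is $\partial_y\Psi-|x-b|y^{-2}\partial_t\Psi$. Where $\partial_t\Psi\ne0$, the second argument is at most $2$, and so $|x-b|/y\le2$. The derivative is therefore at least $1/2$ for small $\varepsilon$. Draw $a$ and $b$ independently and uniformly from $(0,1)$. Let $Y(x,t)$ be the unique $y$ at which this function equals $a$, and set
\[
u(x,t)=\operatorname{sign}(b-x)\,Y(x,t).
\]
On each side of $x=b$, the function $u$ is smooth and is constant along lines of speed $u$, so it solves the Burgers equation there. Across $x=b$ it jumps down from $Y(b,t)$ to $-Y(b,t)$. This stationary jump satisfies the Rankine--Hugoniot and entropy conditions. Hence $u\in\mathcal E$.

Let $(x,t)\in Q$ and $y\in[1,2]$. Then
\begin{align*}
\Pr(1\le u(x,t)\le y)&=\int_x^1\Psi\Big(b,t+\frac{b-x}y,y\Big)db=(1-x)(y-1)-D_-f_\theta(x,t,y),\\
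\Pr(-y\le u(x,t)\le-1)&=\int_0^x\Psi\Big(b,t+\frac{x-b}y,y\Big)db=x(y-1)+D_+f_\theta(x,t,y).
\end{align*}
Here we used that differentiation in $b$ along the two lines of integration is $D_+$ and $D_-$, respectively.

Differentiating in $y$ shows that an observation has density $p_\theta=p_0+\sum_j\theta_je_j$. The function $e_j$ is smooth and is supported in the $j$th cube and its reflection in $y=0$. On these sets $p_0\ge1/4$. Also $|e_j|\le C\varepsilon h$ and $|\nabla e_j|\le C\varepsilon$. On the $j$th cube,
\[
e_j(z)=-\varepsilon h\,\big[\partial_3(\partial_1-y_j^{-1}\partial_2)B\big]\Big(\frac{z-z_j}h\Big)+O(\varepsilon h^2),
\]
where $y_j$ is the last coordinate of $z_j$. A nonzero operator with constant coefficients cannot annihilate a nonzero function of compact support. By compactness in $y_j\in[1,2]$, it follows that $\int e_j^2\ge c\varepsilon^2h^5$.

Suppose $\theta$ and $\theta'$ differ in at least $N/4$ coordinates. The function $p_\theta-p_{\theta'}$ has Lipschitz constant at most $C\varepsilon$ and squared $L^2$ norm at least $c\varepsilon^2h^2$. Using it as a test function gives $\W(p_\theta,p_{\theta'})\ge c\varepsilon h^2$. Finally,
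\[
n\int(p_\theta-p_0)^2/p_0\le C\varepsilon^2nh^2=C\varepsilon^2h^{-3}\le N/64
\]
for small $\varepsilon$. Proposition \ref{fano} gives $\Rn(\mathcal E)\ge cn^{-2/5}$.

\subsection*{Upper bound}

We use two classical properties of entropy solutions, in their Lax--Oleinik representation \cite[Chapter XI]{Daf}. The first is Oleinik's inequality, $u(x_2,t)-u(x_1,t)\le(x_2-x_1)/t$ for $x_1<x_2$. The second is that $u$ is constant along backward characteristics: for each $t>0$ and almost every $x$, we have $u(x-su(x,t),t-s)=u(x,t)$ for $0\le s<t$.

Let $T_s(x,t,y)=(x-sy,t-s,y)$ with $0\le s\le1/2$, and let $p=p_g$ be the law of an observation. For $t\ge1$, the map $x\mapsto x-su(x,t)$ is increasing and multiplies distances by at least $1-s$. So for $f\ge0$,
\[
\int_Qf\big(T_s(x,t,u(x,t))\big)\,dx\,dt\le\frac1{1-s}\int_{Q_s}f(x,t,u(x,t))\,dx\,dt,
\]
where $Q_s=[-2s,1+2s]\times[1-s,2]\supset Q$. Average over $u$. The right side then defines a measure of mass at most $1+Cs$ that dominates both probability measures $(T_s)_\#p$ and $p$. Hence, in total variation norm,
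\begin{equation}\label{TV}
\|(T_s)_\#p-p\|\le Cs .
\end{equation}

Let $\mathcal D_h$ be the half-open dyadic cubes of side $h$ that meet $Q\times[-2,2]$. There are $O(h^{-3})$ of them. For probability measures on this box, the dyadic transport bound \cite{WB} reads
\begin{equation}\label{dyadic}
\W(p,p')\le Cn^{-2/5}+C\sum_{n^{-2/5}\le h\le1}h\sum_{D\in\mathcal D_h}|p(D)-p'(D)| .
\end{equation}
We estimate each mass $p(D)$ by a number $m_D$. For $h\ge n^{-1/5}$ take $m_D=P_n(D)$. The Cauchy--Schwarz inequality gives $\E\sum_D|m_D-p(D)|\le C(nh^3)^{-1/2}$.

For $n^{-2/5}\le h<n^{-1/5}$, average along characteristics. Put $\tau=(nh^2)^{-1/3}\le n^{-1/15}$ and
\[
f_D=\frac1\tau\int_0^\tau\mathbf 1_D\circ T_s\,ds,\qquad m_D=P_n(f_D).
\]
By \eqref{TV}, $\sum_D|p(f_D)-p(D)|\le C\tau$. We also have $0\le f_D\le h/\tau$ and $\sum_Df_D\le1$, so
\[
\E\sum_D|m_D-p(f_D)|\le\sum_D\Big(\frac{h\,p(f_D)}{\tau n}\Big)^{1/2}\le C(nh^2\tau)^{-1/2}=C\tau .
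\]

Let $\hat p$ minimize $\sum_hh\sum_D|\hat p(D)-m_D|$ over probability measures on the box. This is a finite linear program. By \eqref{dyadic} and the triangle inequality,
\[
\E\,\W(\hat p,p)\le Cn^{-2/5}+C\sum_{h\ge n^{-1/5}}(nh)^{-1/2}+C\sum_{h<n^{-1/5}}(h/n)^{1/3}.
\]
Both sums are geometric and of order $n^{-2/5}$. \qed

\end{document}
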